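# Local steering of driftless systems along high-order Lie brackets via dithers of dimension-bounded bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many harmonics a dither needs in order to move a driftless control-affine system along high-order Lie brackets. In known general designs, the frequencies grow with the bracket length. We show that the state dimension $n$ alone bounds them. Near a point where the Lie algebra rank condition holds, every smooth system is steered exactly, in one period, by trigonometric polynomials of degree $n-1$ with model-dependent coefficients. For two inputs with independent vector fields, degree $\lfloor n/2\rfloor$ suffices. For $n\ge3$, some such systems require degree $\lfloor (n-1)/2\rfloor$, so the bound is exact for odd $n$. The same inputs give local exponential stabilization with sampling. For these two-input systems, we also construct explicit dithers with $n$ sinusoids whose excited brackets, together with the two vector fields, span the state space. We show that no design with $o(n)$ sinusoids per dither serves all such systems.

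## I. Introduction

We study the driftless control-affine system

$$\dot x=\sum_{i=1}^m g_i(x)u_i(t),\tag{1}$$

where $x\in D\subseteq\mathbb R^n$, $n\ge2$, the set $D$ is open, and $g_i\in C^\infty(D;\mathbb R^n)$. Oscillating inputs move (1) along the Lie brackets of the $g_i$. This effect underlies Lie bracket extremum seeking (ES) [1]–[4], as well as motion planning and stabilization of nonholonomic systems. The usual inputs are trigonometric polynomials

$$u_i(t)=\frac1\varepsilon\Big(\sum_{k=1}^B a_{ik}\sin\frac{2\pi kt}{\varepsilon}+\sum_{k=0}^B b_{ik}\cos\frac{2\pi kt}{\varepsilon}\Big),\qquad t\in[0,\varepsilon].\tag{2}$$

We call $B$ the *bandwidth* of the input.

Steering with sinusoids was developed in [5], and systems in chained form are steered with $B=n-2$ in [6]. Sussmann and Liu [7], [8] treated general systems by assigning groups of resonant frequencies to the brackets. Their method led to stabilizing feedback [9] and to exact steering of nilpotent systems [10]. Sinusoidal controls of low complexity were studied in [11], and explicit designs under specific rank conditions appear in [12]–[14]. In the general constructions, both the number and the size of the frequencies grow with the bracket length.

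Another line of work linearizes (1) along a generic closed trajectory [15], [16]. It applies to brackets of any length, but it does not bound the number of harmonics. Likewise, polynomial inputs of sufficiently high degree are known to reach every point of a Carnot group [17].

**Motivation & contributions.** Grushkovskaya and Eisa [3, Theorem 1] showed that two sinusoids with frequency ratio $1:N$ excite $\mathrm{ad}_{g_1}^Ng_2$. They used this for ES with flat costs, and they proposed applying it to two-input nonholonomic systems. Two questions then arise. Must the bandwidth grow with the bracket length? How many sinusoids are needed when brackets of this special form do not span the state space?

We answer both questions for smooth systems (1) near a point where the rank condition holds. That point may be singular.

1. Bandwidth $n-1$ suffices for exact local steering in one period, with control effort within a constant factor of the optimum. For two independent vector fields, $\lfloor n/2\rfloor$ suffices (Theorem 1). These inputs also give tracking and local stabilization (Corollary 1 and Theorem 2).
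2. For two independent vector fields and $n\ge3$, the formula of [3] extends to dithers with $n$ sinusoids that reach a spanning set of directions (Theorem 3). Their frequencies depend on the bracket length but not on the vector fields.
3. Both results are sharp in the senses stated in Theorem 4. In particular, the optimal worst-case bandwidth for two independent vector fields is $(n-1)/2$ for odd $n$, and either $n/2-1$ or $n/2$ for even $n\ge4$. Counting the coefficients in (2) would suggest about $n/4$.

To our knowledge, no bound on the bandwidth in terms of $n$ alone was previously available.

## II. Preliminaries

### A. Notations

- $e_i$ is the $i$-th unit vector, and $\mathrm i$ is the imaginary unit.
- $[f,g]=\mathrm{ad}_fg=\frac{\partial g}{\partial x}f-\frac{\partial f}{\partial x}g$, and $L_f$ is the Lie derivative along $f$.
- $\Delta^k(x)$ is the span at $x$ of the brackets of the $g_i$ of length at most $k$.
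- $\mathrm{dist}(x^0,x^1)$ is the infimum of $\int\|u\|\,dt$ over the inputs steering $x^0$ to $x^1$.
- $|\mu|=\sum_j|\mu_j|$ for $\mu\in\mathbb Z^r$, and $\mathcal F^+$ is the pseudoinverse of a matrix $\mathcal F$.
- $U$ and $W$ are the primitives of inputs $u$ and $w$ that vanish at $0$.
- A property is *generic* if it holds outside a proper algebraic subset. A full-rank condition on a polynomial matrix is generic as soon as it holds at one point.

### B. Nilpotent approximations

Fix $x^*\in D$.

**Assumption 1.** $\Delta^d(x^*)=\mathbb R^n$ for some $d$. We take the least such $d$, called the degree of nonholonomy.

Some statements also use the following condition.

**Assumption 2.** $m=2$, and $g_1(x^*),g_2(x^*)$ are linearly independent.

**Lemma 1** ([18], [19, Ch. 2]). *Under Assumption 1, there are smooth coordinates centered at $x^*$ and weights $d_1,\dots,d_n\in\{1,\dots,d\}$ with the following properties, where $\delta_\rho=\mathrm{diag}(\rho^{d_j})$.*

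- *$\Delta^k(x^*)=\mathrm{span}\{e_j:d_j\le k\}$.*
- *The fields $g_i^\rho(x)=\rho\,\delta_\rho^{-1}g_i(\delta_\rho x)$ extend smoothly in $(\rho,x)$ to $\rho=0$. The $j$-th component of $\hat g_i=g_i^0$ is a weighted-homogeneous polynomial of degree $d_j-1$.*
- *$\max_j|x_j|^{1/d_j}\le C\,\mathrm{dist}(0,x)$ near $0$.*

The system with vector fields $\hat g_i$ is the *nilpotent approximation*. We use three consequences of Lemma 1.

**(N1)** Its $j$-th equation involves only coordinates of weight less than $d_j$. Its brackets of length greater than $d$ vanish.

**(N2)** Let $Y$ be a linear combination of brackets of length $k$, and let $\hat Y$ be the same combination for the $\hat g_i$. Then $\hat Y(0)=\lim_{\rho\to0}\rho^k\delta_\rho^{-1}Y(0)$ is the weight-$k$ part of $Y(0)$. Hence the $\hat g_i$ satisfy the rank condition near $0$ and, by homogeneity, everywhere.

**(N3)** Under Assumption 2, a linear change of the two coordinates of weight one turns their equations into $\dot x_1=u_1$, $\dot x_2=u_2$.

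We also use the adjoint equation. Let $\zeta=(x,p)$, with $p$ a row vector, solve (1) together with

$$\dot p=-p\sum_iu_i\frac{\partial g_i}{\partial x},\qquad \zeta(0)=(0,\lambda).$$

Put $h_Y(\zeta)=pY(x)$ and $h_i=h_{g_i}$. Then $\dot\zeta=\sum_iu_i\vec h_i(\zeta)$, where $\vec h_i$ is the Hamiltonian vector field of $h_i$, and

$$L_{\vec h_i}h_Y=h_{[g_i,Y]}.\tag{3}$$

If the input is varied in a direction $w$, the first variation $\xi$ of the state satisfies

$$p(1)\xi(1)=\int_0^1\sum_ih_i(\zeta(t))w_i(t)\,dt.\tag{4}$$

Both identities follow by differentiation.

### C. Main idea of the proposed approach

Let $E(x^0,a,b)$ be the state at time $\varepsilon$ under the input (2), starting from $x^0$. It does not depend on $\varepsilon$. If $b=0$, then $u(\varepsilon-t)=-u(t)$ and the solution retraces its path. Thus, whenever the solution exists,

$$E(x^0,a,0)=x^0.\tag{5}$$

We call the sine part of (2) the *carrier* and the cosine part the *demodulator*. As in the return method [15], [16], we seek a carrier for which

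$$\mathcal F(a)=\frac{\partial E}{\partial b}(x^*,a,0)$$

has rank $n$.

The new step is to bound the harmonics without examining individual brackets. A symplectic dimension count limits the size of a family of singular inputs, and this bounds the carrier. Descartes' rule of signs then bounds the demodulator. That rule counts monomials regardless of their degrees, so the bracket length does not enter.

## III. Design of dithers for nonholonomic systems

### A. Band-limited inputs

Consider the nilpotent approximation with a polynomial input $u(s)$. By (N1), $\zeta(s)$ is polynomial in $s$ and in the coefficients of $u$. The map $\lambda\mapsto p(s)$ is linear and invertible. Define

$$\Lambda(u)=\{\lambda:\ h_i(\zeta(s))\equiv0\text{ for all }i\}.$$

We call $u$ *nonsingular* if $\Lambda(u)=\{0\}$.

Let $V$ be a space spanned by finitely many monomials $s^{\kappa-1}e_i$, $\kappa\in\mathbb N$. For $m=2$, we call $u\in V$ *rigid* if the only $w\in V$ with

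$$u_1W_2\equiv u_2W_1,\qquad W_1(1)=0\tag{6}$$

is $w=0$.

**Lemma 2.** *Let Assumption 1 and one of the following conditions hold:*

*(a) $V$ contains at least $n-1$ monomials in each input channel;*

*(b) Assumption 2 holds, $\dim V\ge n-1$, both channels occur in $V$, and some $u\in V$ is rigid.*

*Then a generic $u\in V$ is nonsingular.*

*Proof.* The space $\Lambda(u)$ is the kernel of a matrix that is polynomial in $u$. Its dimension is therefore minimal on a generic open set $V_0$. Suppose that this minimum is positive. Then

$$\mathcal M=\{(u,\lambda):u\in V_0,\ 0\ne\lambda\in\Lambda(u)\}$$

is a vector bundle over $V_0$ with its zero section removed, and $\dim\mathcal M\ge\dim V+1$.

Put $\Psi(u,\lambda)=\zeta(1)$ and $(T_\theta u)(s)=\theta u(\theta s)$ for $\theta>0$. Rescaling time gives

$$\Lambda(T_\theta u)=\Lambda(u),\qquad \Psi(T_\theta u,\lambda)=\zeta(\theta).\tag{7}$$

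Since $T_\theta V=V$, the manifold $\mathcal M$ is invariant under $T_\theta$.

Choose a nonempty open set $O\subset\mathcal M$ that $\Psi$ maps submersively onto an embedded submanifold $Z$. In case (b), rigidity and the condition $u_1(1)u_2(1)\ne0$ are generic, so we may require both throughout $O$.

*Step 1: $\dim Z\le n-1$.* On $Z$, every $h_i$ vanishes and $p\ne0$. Suppose that all $\vec h_i$ were everywhere tangent to $Z$. By (3), $h_Y$ would vanish on $Z$ for every bracket $Y$, which contradicts (N2). Thus there are an index $l$ and a point $(u^0,\lambda^0)\in O$, with image $\zeta^0$, such that

$$\vec h_l(\zeta^0)\notin T_{\zeta^0}Z.$$

By (4), the form $p\,dx$ vanishes on $Z$, and hence so does the symplectic form $dp\wedge dx$. Since $h_l=0$ on $Z$, the vector $\vec h_l(\zeta^0)$ is symplectically orthogonal to $T_{\zeta^0}Z$. The subspace $T_{\zeta^0}Z\oplus\mathbb R\vec h_l(\zeta^0)$ is therefore isotropic, so its dimension is at most $n$.

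*Step 2: the state determines one input.* Take a smooth function $F$ near $\zeta^0$ that vanishes on $Z$ and satisfies $L_{\vec h_l}F(\zeta^0)\ne0$. By (7), $F(\zeta(s))=0$ for all $(u,\lambda)\in\mathcal M$ near $(u^0,\lambda^0)$ and all $s$ near $1$. Differentiating in $s$ gives

$$u_l(s)=\sum_{i\ne l}f_i(\zeta(s))u_i(s),\qquad f_i=-\frac{L_{\vec h_i}F}{L_{\vec h_l}F}.\tag{8}$$

*Case (a).* Restrict $\Psi$ to the submanifold of $\mathcal M$ on which $u_i=u_i^0$ for all $i\ne l$. Its dimension is at least $n$. By (8), all the corresponding trajectories solve the same equation near $s=1$:

$$\dot\zeta=\sum_{i\ne l}u_i^0(s)\big(\vec h_i+f_i\vec h_l\big)(\zeta).$$

Hence $\zeta(1)$ determines $\zeta(s)$ near $1$. It then determines the polynomial $u_l$ by (8), and $\lambda$ by backward integration. So $\Psi$ maps an open subset of a manifold of dimension at least $n$ injectively into $Z$. This contradicts Step 1.

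*Case (b).* By (7), the vector $u_1^0(1)\vec h_1+u_2^0(1)\vec h_2$ is tangent to $Z$ at $\zeta^0$. Both coefficients are nonzero, so neither $\vec h_1$ nor $\vec h_2$ is tangent there. We may thus take $l=2$.

Since $\dim\mathcal M\ge n>\dim Z$, the fiber of $\Psi$ contains a smooth curve through $(u^0,\lambda^0)$ with nonzero velocity. The input component $w$ of this velocity is nonzero, because $\lambda\mapsto p(1)$ is invertible.

By (8), every trajectory in this family follows the integral curve of $\vec h_1+f_1\vec h_2$ through $\zeta^0$. By (N3), this curve is parametrized by $x_1$. Consequently,

$$U_2(s)=\varphi(U_1(s))$$

near $s=1$, where neither $\varphi$ nor $U_1(1)$ varies within the family. Differentiating along the family gives $W_2=\varphi'W_1$ and $W_1(1)=0$. Differentiating in $s$ gives $u_2^0=\varphi'u_1^0$. So the polynomials $u^0$ and $w$ satisfy (6), which contradicts rigidity. ∎

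The tangency argument in Step 1 follows Krener's proof of accessibility [20]. Here it is applied in the cotangent bundle.

From now on, put $\sigma(t)=(1-\cos2\pi t)/2$.

**Lemma 3.** *Let $\Phi$ be a space of real polynomials with $\dim\Phi\le k$. Let $\varpi$ be continuous and almost everywhere positive on $[0,1]$. For all sufficiently small $\theta>0$, the only $\phi\in\Phi$ satisfying*

$$\int_0^1\phi(\theta\sigma)\,\sigma^j\,\varpi\,dt=0,\qquad j=0,\dots,k-1,$$

*is $\phi=0$.*

*Proof.* Choose a basis $\phi_l(s)=s^{\alpha_l}+O(s^{\alpha_l+1})$ with distinct $\alpha_l$. As $\theta\to0$,

$$\theta^{-\alpha_l}\int_0^1\phi_l(\theta\sigma)\sigma^j\varpi\,dt\longrightarrow\int_0^1\sigma^{\alpha_l+j}\varpi\,dt.$$

It suffices to show that the rows of the limit matrix, indexed by $l$, are independent. By Descartes' rule, a nonzero combination $\psi$ of the $s^{\alpha_l}$ has at most $k-1$ positive roots. Some nonzero polynomial $P$ of degree at most $k-1$ therefore satisfies $\psi P\ge0$ on $[0,1]$. Then $\int_0^1\psi(\sigma)P(\sigma)\varpi\,dt>0$. ∎

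**Theorem 1.** *Let Assumption 1 hold and $B=n-1$, or let Assumptions 1 and 2 hold and $B=\lfloor n/2\rfloor$. For generic $a\in\mathbb R^{mB}$, there are $C,\rho_0>0$ such that:*

*(a) for $0<\rho\le\rho_0$, the matrix $\mathcal F(\rho a)$ has rank $n$ and $\|\mathcal F(\rho a)^+\|\le C\rho^{1-d}$;*

*(b) every $x^1$ sufficiently close to $x^*$ satisfies*

$$x^1=E(x^*,\rho a,b)$$

*for some $\rho\ge0$ and $b$ with $\rho+\|b\|\le C\,\mathrm{dist}(x^*,x^1)$.*

*Proof.* Set $\varepsilon=1$, and let $\hat{\mathcal F}(a)$ be the matrix $\mathcal F(a)$ of the nilpotent approximation. By (N1), it is polynomial in $a$. We first find one $a$ at which it has rank $n$.

Let $V$ consist of all polynomial inputs of degree at most $B-1$. If $B=n-1$, Lemma 2(a) applies. In the two-input case, $\dim V=2B\ge n-1$, and $u=(1,s^{B-1})$ is rigid. Indeed, $W_2=s^{B-1}W_1$ forces $W_1=cs$, and then $W_1(1)=0$ gives $c=0$. In both cases, a generic $u\in V$ is nonsingular.

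For such a $u$, take the carrier $\frac{d}{dt}U(\theta\sigma(t))$. It is a sine polynomial of degree at most $B$; let $a$ be its coefficients. The corresponding trajectory is $\zeta(\theta\sigma(t))$, and it ends at $(0,\lambda)$. By (4), the equality $\lambda\hat{\mathcal F}(a)=0$ means that

$$\int_0^1\sum_ih_i\big(\zeta(\theta\sigma(t))\big)w_i(t)\,dt=0\tag{9}$$

for every cosine polynomial $w$ of degree at most $B$. We show that this forces $\lambda=0$ when $\theta$ is small.

*Case 1: $B=n-1$.* For each $i$, as $\lambda$ varies, the polynomials $h_i(\zeta(s))$ form a space of dimension at most $n$. Insert $w=\sigma^je_i$, $0\le j\le n-1$, into (9). Lemma 3 gives $h_i(\zeta(s))\equiv0$ for every $i$. Since $u$ is nonsingular, $\lambda=0$.

*Case 2: two inputs, $B=\lfloor n/2\rfloor$.* We require in addition that

$$(P_1,P_2)\mapsto u_2P_1-u_1P_2$$

maps $V$ onto the polynomials of degree at most $2B-2$. This holds for $u=(1,s^{B-1})$, so it is generic. It is preserved when $u(s)$ is replaced by $u(\theta s)$.

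Put $\chi(s)=h_{[\hat g_1,\hat g_2]}(\zeta(s))$. By (3),

$$\frac{dh_1}{ds}=-u_2\chi,\qquad \frac{dh_2}{ds}=u_1\chi.\tag{10}$$

By (N3), the covectors $\lambda=dx_1$ and $\lambda=dx_2$ give $\chi=0$. The polynomials $\chi$ therefore form a space of dimension at most $n-2\le2B-1$.

For $P\in V$, the input $w=\frac{d}{dt}\big(P(\sigma)\sin2\pi t\big)$ is a cosine polynomial of degree at most $B$. Integrating (9) by parts and using (10), we obtain

$$\int_0^1\chi(\theta\sigma)\big(u_2(\theta\sigma)P_1(\sigma)-u_1(\theta\sigma)P_2(\sigma)\big)\sin^2(2\pi t)\,dt=0.$$

The middle factor ranges over all polynomials in $\sigma$ of degree at most $2B-2$. Lemma 3 with $k=2B-1$ gives $\chi=0$. Then $h_1$ and $h_2$ are constant by (10), and constant inputs $w$ in (9) show that both vanish. Again $\lambda=0$.

*Return to system (1).* We have shown that $\hat{\mathcal F}(a)$ has rank $n$ for generic $a$. Fix such an $a$. In the coordinates of Lemma 1, put

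$$E_\rho(b)=\delta_\rho^{-1}E(0,\rho a,\rho b).$$

This is the endpoint of the system with vector fields $g_i^\rho$ and coefficients $(a,b)$. It is therefore smooth in $(\rho,b)$ near $(0,0)$, with $E_\rho(0)=0$ and $\partial_bE_0(0)=\hat{\mathcal F}(a)$.

For small $\rho$, the matrix $\partial_bE_\rho(0)=\rho\,\delta_\rho^{-1}\mathcal F(\rho a)$ has a uniformly bounded right inverse $R_\rho$. Then $\rho R_\rho\delta_\rho^{-1}$ is a right inverse of $\mathcal F(\rho a)$ with norm $O(\rho^{1-d})$. The pseudoinverse has the least norm among right inverses, which proves (a).

By the implicit function theorem, there is $c\in(0,1]$ such that, for all small $\rho$, the image of the unit ball under $E_\rho$ contains $[-c,c]^n$. For $x^1\ne0$, take

$$\rho=\max_j\big(|x_j^1|/c\big)^{1/d_j}.$$

Then $\delta_\rho^{-1}x^1\in[-c,c]^n$, so $x^1=E(0,\rho a,b)$ for some $b$ with $\|b\|\le\rho$. The last assertion of Lemma 1 gives (b). ∎

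**Remark 1** (about homogeneous systems and polynomial inputs). If (1) equals its nilpotent approximation, dilation makes (b) global. Case 1 also works with $\sigma=4t(1-t)$, and it then uses polynomial inputs of degree at most $2n-2$. This gives an explicit degree for the Carnot group result of [17].

Theorem 1 allows us to follow any continuous curve, and in particular any trajectory of a Lie bracket system.

**Corollary 1.** *Let $\bar x:[0,T]\to D$ be continuous, and let the hypotheses of Theorem 1 hold at each of its points with the same $B$. For every $\delta>0$ and all sufficiently small $\varepsilon$, there is an input of the form (2), with coefficients reset after each period, such that*

$$x(j\varepsilon)=\bar x(j\varepsilon)\quad(0\le j\varepsilon\le T),\qquad \|x(t)-\bar x(t)\|\le\delta\quad(0\le t\le T).$$

*Proof.* At each point $y$ of the curve, Theorem 1(a) provides arbitrarily small carriers for which $\partial_bE$ is onto. By (5) and the implicit function theorem, any two points in a neighborhood of $y$ can be joined in one period while staying within $\delta/2$ of $y$. Finitely many such neighborhoods cover the curve. For small $\varepsilon$, each arc of duration $\varepsilon$ lies in one of them. ∎

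We next combine Theorem 1 with Sontag's iteration [16], using sampled solutions as in [12], [14]. Fix $a$ as in Theorem 1. On $[j\varepsilon,(j+1)\varepsilon)$, apply (2) with coefficients $(\rho_ja,b_j)$, where

$$y_j=x(j\varepsilon)-x^*,\qquad \rho_j=\|y_j\|^{1/(2d)},\qquad b_j=-\mathcal F(\rho_ja)^+y_j.\tag{11}$$

**Theorem 2.** *Under the hypotheses of Theorem 1, for any $\varepsilon,\gamma>0$ there are $\delta,K>0$ such that the solutions of (1), (2), (11) with $\|x^0-x^*\|\le\delta$ satisfy*

$$\|x(t)-x^*\|+\|u(t)\|\le K\|x^0-x^*\|^{1/(2d)}e^{-\gamma t},\qquad t\ge0.$$

*Proof.* If $y_j=0$, the input vanishes. Otherwise, Theorem 1(a) gives $\|b_j\|\le C\rho_j^{d+1}$. The map $E$ is smooth near $(x^*,0,0)$, so (5) and Taylor's formula yield

$$y_{j+1}=y_j+\mathcal F(\rho_ja)b_j+O\big(\|y_j\|\|b_j\|+\|b_j\|^2\big)=O(\rho_j^{2d+2}).$$

Thus $\|y_{j+1}\|\le C_1\|y_j\|^{1+1/d}$ for small $y_j$. Choose $\delta$ so small that these estimates apply and $C_1\delta^{1/d}\le e^{-2d\gamma\varepsilon}$. Then $\rho_j\le\rho_{j-1}e^{-\gamma\varepsilon}$ for all $j\ge1$. During the $j$-th period, both $\|u(t)\|$ and $\|x(t)-x^*\|$ are $O(\rho_j)$. ∎

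### B. Explicit excitation of high-order brackets

The dithers of [3] cancel all shorter brackets, whatever the vector fields are. We now construct dithers that keep this property and reach a spanning set of directions.

Let $d\ge2$. Choose frequencies $\kappa_1,\dots,\kappa_r\in\mathbb N$ and channels $c_1,\dots,c_r\in\{1,\dots,m\}$.

**Assumption 3.** $\mu\cdot\kappa\ne0$ for all $\mu\in\mathbb Z^r$ with $0<|\mu|\le d^2$.

For example, $\kappa_j=(d^2+1)^{j-1}$ satisfies this condition. For $\nu\in\mathbb N_0^r$ with $|\nu|=N$, define

$$G_{\nu,i}=\sum\frac{\mathrm{ad}_{g_{c_{j_1}}}\cdots\mathrm{ad}_{g_{c_{j_N}}}g_i}{\kappa_{j_1}(\kappa_{j_1}+\kappa_{j_2})\cdots(\kappa_{j_1}+\dots+\kappa_{j_N})},\qquad G_{0,i}=g_i.\tag{12}$$

The sum runs over all sequences $(j_1,\dots,j_N)$ in which each index $j$ occurs $\nu_j$ times.

**Theorem 3.** *Let Assumptions 1 and 3 hold.*

*(a) For $1\le N=|\nu|\le d-1$ and $\beta\in\mathbb R$, the dither*

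$$u(t)=\varepsilon^{-\frac N{N+1}}\Big(\sum_{j=1}^r\sin\frac{2\pi\kappa_jt}{\varepsilon}\,e_{c_j}+\beta(-4\pi)^N\cos\frac{2\pi(\nu\cdot\kappa)t}{\varepsilon}\,e_i\Big)\tag{13}$$

*gives, as $\varepsilon\to0$ and locally uniformly in $x^0$,*

$$x(\varepsilon)=x^0+\varepsilon\beta\,G_{\nu,i}(x^0)+O\big(\varepsilon^{1+\frac1{N+1}}\big).$$

*(b) Suppose that each channel carries $n-1$ of the frequencies. Alternatively, suppose that Assumption 2 holds, $r=n-1$, and both channels are used. Then*

$$\mathrm{span}\{G_{\nu,i}(x^*):|\nu|\le N,\ 1\le i\le m\}=\Delta^{N+1}(x^*),\qquad N=0,\dots,d-1.$$

*Proof.* (a) Put $\beta'=\beta(-4\pi)^N$, and introduce phases:

$$v(t)=\sum_j\sin(2\pi\kappa_jt+\phi_j)e_{c_j}+\beta'\cos\big(2\pi(\nu\cdot\kappa)t+\psi\big)e_i.$$

Let $S=1+S_1+S_2+\cdots$ be the value at $t=1$ of the formal solution of $\dot S=S\sum_lv_lX_l$, $S(0)=1$. Here the $X_l$ are noncommuting variables and $S_k$ has degree $k$. We regard $G_{\nu,i}$ as a Lie polynomial in the $X_l$. By the Chen–Fliess expansion, it suffices to prove that, at zero phases, $S_1=\dots=S_N=0$ and $S_{N+1}=\beta G_{\nu,i}$.

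As a function of the phases, $S_k$ contains only the harmonics $e^{\mathrm i(\mu\cdot\phi+\mu_0\psi)}$ with $|\mu|+|\mu_0|\le k$. A time shift of the periodic input conjugates $S$. Hence, if $S_1,\dots,S_{k-1}$ vanish for all phases, then $S_k$ is invariant under time shifts, and its harmonics satisfy $(\mu+\mu_0\nu)\cdot\kappa=0$.

For $k\le N+1$, we have $|\mu+\mu_0\nu|\le N(N+1)\le d^2$. Assumption 3 then gives $\mu=-\mu_0\nu$, and so $|\mu_0|(N+1)\le k$.

At $\phi=0$, $\psi=\pm\pi/2$, the input is a sine polynomial, so $S=1$ as in (5). By induction, each $S_k$ with $k\le N$ is constant in the phases and therefore zero. Moreover,

$$S_{N+1}=C_0+2\,\mathrm{Re}\big(C_1e^{\mathrm i(\nu\cdot\phi-\psi)}\big).$$

Adding the values at $\phi=0$, $\psi=\pm\pi/2$ gives $C_0=0$.

Each term of $C_1$ uses the negative frequency of the cosine once and the positive frequency of the $j$-th sine $\nu_j$ times. To collect these terms, put

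$$H(t)=\sum_{\mu\in\mathbb N_0^r}(-4\pi)^{-|\mu|}z^\mu e^{2\pi\mathrm i(\mu\cdot\kappa)t}H_\mu,$$

where $H_0=1$ and $(\mu\cdot\kappa)H_\mu=\sum_{j:\mu_j>0}H_{\mu-e_j}X_{c_j}$. This series is periodic and solves

$$\dot H=H\sum_j\frac{z_j}{2\mathrm i}e^{2\pi\mathrm i\kappa_jt}X_{c_j}.$$

By variation of constants, $C_1$ is the coefficient of $z^\nu$ in

$$\frac{\beta'}2\int_0^1H(0)^{-1}H(t)X_iH(t)^{-1}H(0)\,e^{-2\pi\mathrm i(\nu\cdot\kappa)t}\,dt.$$

Conjugation by $H$ obeys the same recursion, with $X_l$ replaced by $\mathrm{ad}_{X_l}$. Thus $HX_iH^{-1}$ is the series $H$ with $H_\mu$ replaced by $G_{\mu,i}$. Among the indices $\mu\le\nu$, only $\mu=\nu$ survives the integration. Therefore $C_1=\beta G_{\nu,i}/2$.

(b) Let $V$ be the space of inputs

$$u(s)=\sum_jz_js^{\kappa_j-1}e_{c_j},\qquad z\in\mathbb R^r.\tag{14}$$

Under the first hypothesis, Lemma 2(a) applies. Under the second, take $z=(1,\dots,1)$ and write $W=\sum_jy_js^{\kappa_j}e_{c_j}$. Then

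$$u_1W_2-u_2W_1=\sum_{c_j=1,\ c_l=2}(y_l-y_j)s^{\kappa_j+\kappa_l-1}.$$

These exponents are distinct by Assumption 3. So (6) makes all $y_j$ equal, and $W_1(1)=0$ makes them zero. Hence Lemma 2(b) applies.

Iterating (3) along the input (14), for the nilpotent approximation, gives

$$h_i(\zeta(s))=\sum_\nu z^\nu s^{\nu\cdot\kappa}\,\lambda\hat G_{\nu,i}(0).\tag{15}$$

Since $V$ contains a nonsingular input, the vectors $\hat G_{\nu,i}(0)$ span $\mathbb R^n$. By (N2), those with $|\nu|=N$ span the coordinate subspace of weight $N+1$. The corresponding $G_{\nu,i}(x^*)$ therefore span $\Delta^{N+1}(x^*)$ modulo $\Delta^N(x^*)$. Induction on $N$ completes the proof. ∎

**Remark 2** (about relation to [3], [7], [8]). For $r=1$, $c_1=1$, $i=2$, formula (12) gives $\mathrm{ad}_{g_1}^Ng_2/(N!\kappa_1^N)$. Part (a) then recovers [3, Theorem 1], up to a time shift and normalization. Denominators formed from partial sums of frequencies already appear in [7], [8]. The main new assertion is part (b), in which the number of carriers is independent of the bracket length.

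### C. Optimality of the bounds

All our counterexamples have the following form, with $q=n-1\ge2$:

$$\begin{aligned}
&\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_l=A_l(x_1,x_2)u_2\quad(3\le l\le q),\\
&\dot x_n=x_1^k\,Q(x_1,\dots,x_q)^2\,u_2.
\end{aligned}\tag{16}$$

Here $A_l$ and $Q$ are real polynomials, and $k\ge1$ exceeds the degrees of all the $A_l$. Building a system around prescribed curves is in the spirit of [21].

**Lemma 4.** *If the polynomials $\partial_1A_l$ are linearly independent and $Q\ne0$, then (16) satisfies Assumptions 1 and 2 at every point.*

*Proof.* Project onto $\mathbb R^q$. The bracket $[g_1,g_2]$ becomes $\sum_l(\partial_1A_l)e_l$, and further brackets with $g_1,g_2$ differentiate its coefficients in $x_1,x_2$. No nontrivial combination of the $\partial_1A_l$ has a zero Taylor series. These brackets, together with $g_1,g_2$, therefore span $\mathbb R^q$.

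Next, $\mathrm{ad}_{g_1}^kg_2=Re_n$ with $R=\partial_1^k(x_1^kQ^2)\ne0$. No coefficient depends on $x_n$, so $[Y,Re_n]=(L_YR)e_n$ for every bracket $Y$. If $R$ vanishes at the given point, some $Y$ lowers its order of vanishing by one. Repeating this step produces a nonzero multiple of $e_n$ at that point. ∎

Call a zero-mean trigonometric polynomial $u=(u_1,u_2)$ of period one *essential* if

$$I_A(u):=\int_0^1A(U_1,U_2)\,u_2\,dt\ne0$$

for some polynomial $A$. The next lemma is a form of the composition criterion known for Abel equations [22]. We include a proof.

**Lemma 5.** *If $u$ is not essential, then every solution of (16) satisfies $x(1)=x(0)$.*

*Proof.* Assume $u\ne0$. The variable $\tau=\tan\pi t$ identifies $\mathbb R/\mathbb Z$ with $\mathbb{RP}^1$, and $U_1,U_2\in\mathbb R(\tau)$. By Lüroth's theorem, $\mathbb R(U_1,U_2)=\mathbb R(f)$ for a rational function $f$. Thus $U=\Gamma\circ f$, where the rational curve $\Gamma$ has a rational left inverse. Since $U$ is bounded, $\Gamma$ has no poles on $f(\mathbb{RP}^1)$.

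Suppose that $f:\mathbb{RP}^1\to\mathbb{RP}^1$ has nonzero topological degree. Then $\Gamma$ is a closed smooth curve that is injective outside a finite set. A suitable smooth one-form supported near a simple regular point has nonzero integral along $\Gamma$, and hence along $U$. By uniform approximation, so does some polynomial one-form. Every polynomial one-form equals $A\,dx_2$ plus an exact form. So $u$ is essential, a contradiction.

The degree is therefore zero, and $f$ lifts to a periodic real function $\tilde f(t)$ with $U=\tilde\Gamma\circ\tilde f$. The solution is $x(t)=X(\tilde f(t))$, where $X'=\sum_i\tilde\Gamma_i'g_i(X)$. Hence it is periodic. ∎

**Theorem 4.** *In each of the following cases, there is a polynomial two-input system on $\mathbb R^n$ that satisfies Assumptions 1 and 2 everywhere and has the stated property.*

*(a) If $n\ge2B+3$, no input (2), of any amplitude, steers $0$ to a point $ye_n$ with $y\ne0$ in one period.*

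*(b) If $1\le r\le n-2$ and the frequencies $\kappa_j$ and channels $c_j$ are given, all vectors $G_{\nu,i}(0)$ have zero last component. The degree of nonholonomy of this system is bounded in terms of $n$ alone.*

*(c) If $n\ge4r+3$, every input*

$$u(t)=\sum_{j=1}^ra_j\sin(\omega_jt+\phi_j)e_{c_j},$$

*with arbitrary real parameters and channels, gives $x_n(t)\equiv0$ when $x(0)=0$.*

*Proof.* (a) Set $\varepsilon=1$. We use standard facts on semialgebraic sets [23, Ch. 2]. Such a set is a finite union of connected analytic semialgebraic manifolds. Polynomial maps do not increase its dimension, and its Zariski closure has the same dimension.

The essential inputs of bandwidth $B$ form a semialgebraic set $\mathcal L_2\subseteq\mathbb R^{4B}$, since its complement is algebraic. We choose $A_3,\dots,A_q$ in turn and put

$$\mathcal L_l=\{u\in\mathcal L_{l-1}:I_{A_l}(u)=0\}.$$

To choose $A_l$, split $\mathcal L_{l-1}$ into finitely many connected analytic manifolds and pick one point in each. We require that $I_{A_l}\ne0$ at these points and that $\partial_1A_l$ be independent of the preceding $\partial_1A_j$. Each requirement excludes a proper linear subspace of $\mathbb R[x_1,x_2]$, so all can be met. The dimension then drops at each step, and

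$$\dim\mathcal L_q\le4B-q+2\le2B,$$

unless $\mathcal L_q$ is empty.

For $u\in\mathcal L_q$, every integrand $A_l(U)u_2$ has zero mean. Starting from $0$, the coordinates $x_1(t),\dots,x_q(t)$ are thus polynomials in the coefficients of $u$, $\cos2\pi t$ and $\sin2\pi t$. These trajectories fill a semialgebraic set of dimension at most $2B+1<q$. Choose $Q\ne0$ vanishing on this set, and apply Lemma 4.

Now suppose that an input (2) steers $0$ to $ye_n$. It has zero mean, and all $I_{A_l}(u)$ vanish. If it is essential, it belongs to $\mathcal L_q$, so $Q$ vanishes along its trajectory and $y=0$. Otherwise $y=0$ by Lemma 5.

(b) Take $A_l=x_1^{l-2}$. Under the input (14), the values $x_1(1),\dots,x_q(1)$ are $q>r$ polynomials in $z\in\mathbb R^r$, each of degree at most $q$. A dimension count gives a nonzero polynomial relation $Q$ among them, of degree bounded in terms of $n$. The proof of Lemma 4 then bounds the degree of nonholonomy in terms of $n$.

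By time rescaling, $Q$ vanishes along the whole trajectory. So do $x_1^kQ^2$ and its gradient. Therefore $p\equiv dx_n$ solves the adjoint equation, and $h_1=h_2=0$. Formula (15) holds for (16) as a Taylor expansion in $z$, with $G_{\nu,i}$ in place of $\hat G_{\nu,i}$. Its coefficients give $dx_n\,G_{\nu,i}(0)=0$.

(c) Take the same $A_l$, and fix the channels. For rationally independent $\omega_j$, termwise integration expresses $x_1(t),\dots,x_q(t)$ as fixed rational functions of the $4r+1$ quantities

$$t,\qquad \omega_j,\qquad a_je^{\mathrm i\phi_j},\qquad a_je^{-\mathrm i\phi_j},\qquad e^{\mathrm i\omega_jt}.$$

Since $q\ge4r+2$, these functions satisfy a nonzero polynomial relation. The coordinates are real, so its real or imaginary part is a nonzero real relation. By continuity, that relation holds for all frequencies. Let $Q$ be the product of these relations over all channel assignments. Then $\dot x_n=0$ along every trajectory in question. ∎

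## IV. Examples and limitations

### A. Three-dimensional system

Consider $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_1^Nu_2$. At the origin, the third direction first appears in $\mathrm{ad}_{g_1}^Ng_2$. For $u_1=a\sin2\pi t$ and $u_2=b\cos2\pi kt$ with $1\le k\le N$, direct integration from the origin gives $x_1(1)=x_2(1)=0$ and

$$x_3(1)=(-1)^k\binom{2N}{N-k}\Big(\frac a{4\pi}\Big)^Nb.$$

The choice $k=N$ corresponds to [3], and it cancels the shorter brackets for all vector fields. For this particular system, $k=1$ already suffices, in agreement with Theorem 1.

### B. Five-dimensional system

Consider $\dot x_1=u_1$, $\dot x_2=u_2$ and $\dot x_l=x_1^{N_l}u_2$ for $l=3,4,5$, with $1\le N_3<N_4<N_5$. In Case 2 of the proof of Theorem 1, the input $u=(1,s)$ gives

$$\chi(s)=\sum_{l=3}^5\lambda_lN_ls^{N_l-1}.$$

This space is spanned by monomials, so Lemma 3 holds with $\theta=1$. The resulting carrier is

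$$\Big(\pi\sin2\pi t,\ \ \frac\pi2\sin2\pi t-\frac\pi4\sin4\pi t\Big).$$

By Remark 1, two harmonics steer the origin to every point of $\mathbb R^5$, however large the $N_l$ are.

### C. Limitations

Theorems 1 and 2 are local and concern systems without drift. Their coefficients require the model, and their constants depend on the system. The dithers (13) need only $n$ and a bound on $d$, but their frequencies grow with that bound. Choosing which of them to apply for a prescribed motion again requires the model. The optimal bandwidth remains undetermined by one unit for even $n$, and we do not claim that $n-1$ is optimal for three or more inputs.

## V. Conclusions & Future Work

The bandwidth needed for local steering of a smooth, bracket-generating driftless system is bounded in terms of its dimension, independently of the length of the required brackets. For two independent vector fields, the worst-case bandwidth lies between $\lfloor(n-1)/2\rfloor$ and $\lfloor n/2\rfloor$. For these systems, the two-sinusoid formula of [3] extends to a spanning family of dithers with $n$ sinusoids, and linear growth in $n$ is unavoidable.

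The remaining questions include the exact bandwidth for even $n$ and for more inputs. It would also be useful to know whether far fewer sinusoids suffice at regular points, and whether model-free ES laws for nonholonomic plants can attain the same bandwidth.
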